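\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}{\noindent\textit{Proof:}\,}{\hfill$\square$\medskip}

\begin{document}

\title{Hidden Actions Cost $\sqrt{\log M}$ in Multiplayer Bernoulli Bandits with One Good Action\\Among Many per Player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much $M\ge2$ cooperating bandit players gain from holding independent samples of a Bernoulli team reward. The mean reward is additive across players, and each player has one good action among $K$, with an unknown gap. For $K\ge M^{30}$ and horizons $K^5\le T\le e^{\sqrt K}$, the minimax regret is $\Theta(M\sqrt{KT})$ with a common reward, $\Theta(\sqrt{MKT})$ with private rewards and observed actions, and $\Theta(\sqrt{MKT\log M})$ with private rewards and hidden actions. In the last case, $M$ private samples are therefore worth $\Theta(M/\log M)$ pooled ones. The main result is the lower bound for hidden actions, which covers every strategy, including those that signal through the rewards. It also shows that, for $K\ge M^{30}$ and $T\ge K^5$, hiding actions costs a factor $\Omega(\sqrt{\log M})$ on the class of all additive rewards.
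\end{abstract}

\begin{IEEEkeywords}
Multiplayer bandits, information asymmetry, minimax regret, lower bounds
\end{IEEEkeywords}

\section{Introduction}

In a multi-armed bandit problem, regret is governed by how quickly the learner can tell arms apart \cite{lattimore}. A learner that sees $M$ independent rewards per pull collects evidence $M$ times faster. When those rewards go to $M$ different agents, it is much less clear how much of this gain survives.

The information-asymmetric model of Chang et al.\ \cite{chang22,chang23} makes the question precise. The players jointly choose an arm and have no message channel. They lack each other's actions (Problem A), each other's rewards (Problem B), or both (Problem C). Nguyen, Parada and Chang \cite{source} analyze the three problems for Bernoulli rewards. In their bounds, independent rewards give a factor $1/M$ only in a lower-order term, and only in Problem B. They end by asking whether deviations from an agreed action can be used to aggregate the players' estimates.

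We settle a finite-horizon minimax version of this question for a subclass of their model. Means are additive across players, so the effect of $M$ is not masked by the $K^M$ joint arms. Additive rewards were used in this model for top-arm identification in \cite{xu}. With one learner they form the multitask bandit, whose standard hard instances give each coordinate one good action \cite{abl,cohen}. Pooling through observed continuous actions appears in \cite{parada}. In collision models, signalling through collisions or rewards \cite{sic,huang} brings regret close to that of a centralized learner. This suggests that hidden actions might cost only a constant factor. We show that the factor grows with $M$.

\textbf{Contributions.} Let $\cA$ be the class of additive instances, and $\cG\subset\cA$ the class with one good action per player. For \textbf{Problem A} we record the standard rate $M\sqrt{KT}$ as a baseline. For \textbf{Problem B} we show that the fully pooled rate $\sqrt{MKT}$ is attained on $\cA$, with no logarithmic loss, once $T\ge(M^5K)^4$. For \textbf{Problem C} we prove a lower bound $\Omega(\sqrt{MKT\log M})$ on $\cG$ when $K\ge M^{30}$ and $T\ge M^4K$. Our algorithm \texttt{mRecruit} matches it on $\cG$ if also $T\le e^{\sqrt K}$. Table~\ref{tab} collects the rates.

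\begin{table}[t]
\caption{Minimax Regret for $M\ge2$, $K\ge M^{30}$, $K^5\le T\le e^{\sqrt K}$}
\label{tab}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
 & \textbf{One good action} ($\cG$) & \textbf{Additive} ($\cA$)\\
\hline
\textbf{A} & $\Theta(M\sqrt{KT})$ & $\Theta(M\sqrt{KT})$\\
\hline
\textbf{B} & $\Theta(\sqrt{MKT})$ & $\Theta(\sqrt{MKT})$\\
\hline
\textbf{C} & $\Theta(\sqrt{MKT\log M})$ & $\Omega(\sqrt{MKT\log M})$\\
\hline
\end{tabular}
\end{table}

\section{Problem Setting and Preliminaries}

Let $M,K\ge2$. In round $t\le T$, player $i$ chooses $a_i(t)\in[K]$, and the joint action $\bm a(t)$ has mean $\mu_{\bm a(t)}\in[0,1]$. In \textbf{Problem A} everyone sees one common Bernoulli reward with this mean, and actions are hidden. In \textbf{Problem B} each player sees its own independent reward and the joint action. In \textbf{Problem C} each player sees only its own independent reward. The players know $M,K,T$ and fix their strategies in advance. Our lower bounds allow shared randomness, while our algorithms use only private randomness.

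The class $\cA$ consists of the instances $\mu_{\bm a}=\mu^*-\sum_i\Delta_i(a_i)$ with $\min_a\Delta_i(a)=0$. The class $\cG$ consists of the instances
\begin{equation}\label{eq:class}
\mu_{\bm a}=b+\sum_{i=1}^M\eps_i\one\{a_i=s_i\},
\end{equation}
where $b$, the gaps $\eps_i\ge0$ and the good actions $s_i$ are unknown. The regret is $R_T=\E\sum_{t,i}\Delta_i(a_i(t))$. We write $N_{i,a}(t)$ for the number of rounds up to $t$ in which $i$ plays $a$. The letters $c,C$, and the constants in $O(\cdot)$, are positive and absolute, and may change between lines.

\begin{lemma}[The INF algorithm \cite{inf}]\label{lem:inf}
At each of $N$ steps, let an environment choose gains $g_t\in[0,1]^K$. They may depend on the past and on fresh randomness, but not on the learner's current draw $A_t$. There is a learner that sees only $g_t(A_t)$ and satisfies $\max_a\E\sum_t(g_t(a)-g_t(A_t))\le C\sqrt{KN}$.
\end{lemma}

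The next lemma is the usual multitask argument \cite{abl,cohen}.

\begin{lemma}[Pooled lower bound]\label{lem:pooled}
Let $T\ge M^2K$. A central learner that sees $h\ge1$ independent rewards per round has $R_T\ge cM\sqrt{KT/h}$ on some instance of $\cG$.
\end{lemma}

\begin{proof}
Take $b=1/2$, all gaps equal to $\eps=\frac17\sqrt{K/(hT)}$, and $\bm s$ uniform. All means lie in $[1/2,3/4]$. Fix $i$ and $\bm s_{-i}$, and let $\E_0$ refer to the instance with $\eps_i=0$. The KL divergence from that instance to the one with $s_i=a$ is at most $6h\eps^2\E_0N_{i,a}(T)$. Averaging Pinsker's inequality over $a$ gives
\[
\E N_{i,s_i}(T)/T\le1/K+\sqrt{3h\eps^2T/K}\le3/4.
\]
The average regret is therefore at least $M\eps T/4$.
\end{proof}

\section{Problem A: Asymmetry in Actions}

\begin{theorem}\label{thm:A}
For $T\ge M^2K$, the minimax regret of Problem A is $\Theta(M\sqrt{KT})$ on both $\cG$ and $\cA$.
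\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:pooled} with $h=1$. For the upper bound, each player runs its own copy of INF on the common reward. Replacing $a_i(t)$ by player $i$'s best action raises the mean by $\Delta_i(a_i(t))$, whatever the others play. Lemma~\ref{lem:inf} thus gives $\E\sum_t\Delta_i(a_i(t))\le C\sqrt{KT}$.
\end{proof}

\section{Problem B: Asymmetry in Rewards}

When actions are visible, players can spell out their reward counts, much as in \cite{sic,parada}. We first remove the clearly bad actions, so that these exchanges can be rare.

\begin{theorem}\label{thm:B}
For $T\ge(M^5K)^4$, the minimax regret of Problem B is $\Theta(\sqrt{MKT})$ on both $\cG$ and $\cA$.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:pooled} with $h=M$. For the upper bound put $\gamma=T^{-1/3}$.

\emph{Step 1 (Pruning).} Run phases $\eta=\frac12,\frac14,\dots$, ending with the first $\eta\le\gamma/M$. In a phase, each player in turn has $K$ slots of $\lceil C\log T/\eta^2\rceil$ rounds. It tries each of its remaining actions in one slot, and fills spare slots with any remaining action. The others each hold a remaining action fixed. The player then discards every action whose average is more than $\eta/2$ below its best average.

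By Hoeffding's inequality, all averages are accurate to $\eta/4$ with probability $1-O(1/T)$. On this event the best actions survive, and every survivor of phase $\eta$ has gap at most $\eta$. A round of that phase costs at most $2M\eta$, so pruning costs $O(M^3K\log T/\gamma)$.

The team next holds one remaining joint action for $\lceil C\log T/\gamma^2\rceil$ rounds, at cost $O(\log T/\gamma)$. Let $b_i$ be player $i$'s average in those rounds. With probability $1-O(1/T)$, every remaining joint action has mean within $2\gamma$ of every $b_i$. We condition on both events; their failure costs $O(1)$.

\emph{Step 2 (Pooled blocks).} Play blocks of $n=\lceil1/(M\gamma^2)\rceil$ rounds. Each player chooses one remaining action per block using INF. After a block, all players write their reward counts in binary with actions $1$ and $2$, which takes $O(\log T)$ rounds. Everyone then knows the average $\bar X$ of all $N=Mn$ rewards. Player $i$ gives INF the gain $g_i(\bar X)$, where $g_i(y)$ is $\frac12+(y-b_i)/(10\gamma)$ clipped to $[0,1]$.

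Let $G_i(p)=\E g_i(\mathrm{Bin}(N,p)/N)$ and $B\sim\mathrm{Bin}(N-1,p)$. For $|p-b_i|\le2\gamma$,
\[
G_i'(p)=N\,\E\big[g_i(\tfrac{B+1}N)-g_i(\tfrac BN)\big]\ge\frac3{40\gamma}.
\]
Indeed, by Chebyshev's inequality both arguments are within $2\gamma$ of $p$ with probability at least $3/4$, and $g_i$ is linear there. By Lemma~\ref{lem:inf}, player $i$'s gaps summed over blocks have expectation $O(\gamma\sqrt{KT/n})$. The blocks therefore cost $O(Mn\gamma\sqrt{KT/n})=O(\sqrt{MKT})$.

The exchanges cost $O(M\gamma^2T\log T)$. Together with Step~1 this is $O(M^3KT^{1/3}\log T)$, which is $O(\sqrt{MKT})$ for $T\ge(M^5K)^4$.
\end{proof}

\section{Problem C: Asymmetry in Both}\label{sec:lower}

With hidden actions, a player in \eqref{eq:class} can affect the others only by playing its good action. To share its data, it must first find that action. We prove that this circularity has a cost.

\begin{theorem}\label{thm:lower}
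Let $K\ge M^{30}$ and $T\ge M^4K$. Every strategy for Problem C has
\[
R_T\ge c\sqrt{MKT\log M}
\]
on some instance of $\cG$. This holds even if $b$ and the gaps are known.
\end{theorem}

\textbf{The hard instances.} Fix a small constant $c_0$, to be chosen at the end. For bounded $M$ the theorem follows from Lemma~\ref{lem:pooled}, so we assume that $M$ is large. Put
\[
u=c_0\log_2M\in[1,M],\qquad \eps=\sqrt{\frac{uK}{MT}}\le M^{-2}.
\]
Take $b=1/2$, all gaps equal to $\eps$, and $\bm s$ uniform on $[K]^M$. By conditioning on all random seeds, we may assume that each action is a function of that player's past rewards.

Consider the scales $k=1,2,4,\ldots$ with $k\le M/2$. Let $n_k=\lceil1/(k\eps^2)\rceil$, the number of plays that $k$ observers need to test an action. Then $n_k\le2/(k\eps^2)\le T/2$. Let $\E^{-i}$ denote expectation when $\eps_i$ is replaced by $0$, and define
\begin{equation}\label{eq:phi}
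\phi_{i,k}=\E^{-i}\,\frac1K\sum_{a}\min\Big\{1,\frac{N_{i,a}(T)}{n_k}\Big\}^2.
\end{equation}
We will show that, up to a constant and a small error, $\phi_{i,k}$ bounds the chance that $i$ is among the first $k$ players to play their good actions $n_k$ times. Until the proof of the theorem, fix $i$, $k$ and $\bm s_{-i}$, and write $n=n_k$.

\textbf{A public board.} We generate the rewards through a public transcript, given which the players' histories are independent. The board serves only the analysis, and the strategies never read it. This product structure, and the fact that few bits say little about most of $K$ coordinates, are tools from distributed estimation \cite{shamir,braverman}. The added difficulty here is that the set of players able to send long messages depends on the data.

Let $I_a$ be the set of the first $n$ rounds in which $i$ plays $a$, or all such rounds if there are fewer. We define laws $\Prb_0$ and $\Prb_a$ for $a\in[K]$. Initially only $i$ is \emph{exposed}. Round $t$ runs as follows, with one post at a time.
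\begin{enumerate}
\item Player $i$ posts $a_i(t)$.
\item Each $j\ne i$ posts independent bits $W_{j1},\dots,W_{jM}$, each with mean $\frac12+2(M-1)\eps\one\{a_j(t)=s_j\}$. Put
\[
m_l(t)=\frac14+\frac1{2(M-1)}\sum_{j\ne i}W_{jl}\in\Big[\frac14,\frac34\Big].
\]
\item Each player $l$ privately receives an independent Bernoulli reward $X_l(t)$. Its mean is $m_l(t)$ under $\Prb_0$ and $m_l(t)+\eps\one\{t\in I_a\}$ under $\Prb_a$.
\item Each exposed player posts its reward.
\item If $n$ divides $t$, each unexposed $j$ posts the flag $\one\{N_{j,s_j}(t)\ge n\}$. If the flag is $1$, then $j$ next posts its whole reward history and becomes exposed.
\end{enumerate}
The board closes after round $T$ or immediately after the $k$th positive flag, whichever comes first. The game then continues unrecorded. At most $k$ players are ever exposed.

Averaging over the bits $W$ gives independent rewards with the correct means. Thus $\Prb_0$ is the game with $\eps_i=0$. The law $\Prb_a$ is the game with $s_i=a$, up to and including the $n$th play of $a$ by $i$. The likelihood ratio of player $l$'s rewards is
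\[
Z_{l,a}(t)=\prod_{t'\in I_a,\ t'\le t}\Big(1+\frac{\eps\,(X_l(t')-m_l(t'))}{m_l(t')(1-m_l(t'))}\Big).
\]
Under $\Prb_0$ each factor lies in $[1-4\eps,1+4\eps]$, has conditional mean $1$, and has conditional second moment at most $1+6\eps^2$. Hence $Z_{l,a}$ is a martingale with $\E_0Z_{l,a}(T)^2\le e^{12}$.

Consider a transcript $\pi$, and let $t$ be the last round whose rewards have been drawn. Let $\rho_l=\bigotimes_{t'\le t}\mathrm{Bernoulli}(m_l(t'))$, a law determined by $\pi$. Let $g_l(x_l)$ be the product of the probabilities of $l$'s posts when its reward history is $x_l$. Then
\begin{equation}\label{eq:product}
\Prb_0(\pi,x_1,\dots,x_M)=\prod_l\rho_l(x_l)g_l(x_l).
\end{equation}
Given $\pi$, the histories are therefore independent, with laws $\nu_l\propto\rho_lg_l$. It follows that
\begin{equation}\label{eq:lr}
\frac{\Prb_a(\pi)}{\Prb_0(\pi)}=\prod_lv_{l,a},\qquad v_{l,a}=\E_{\nu_l}Z_{l,a}(t).
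\end{equation}
Each $v_{l,a}$ equals $\E_0[Z_{l,a}(T)\mid\pi]$, so it is a martingale along the posts. Both $v_{l,a}$ and $\E_{\rho_l}g_l$ change only when $l$ posts, because a newly drawn reward integrates out. For an exposed player, $v_{l,a}$ is $Z_{l,a}$ at its last posted reward.

\begin{lemma}[Unexposed players reveal little]\label{lem:quiet}
Let $H_a$ be the event that $v_{l,a}>1+1/M$ for some $l$ while $l$ is unexposed. Then $\frac1K\sum_a\Prb_0(H_a)\le CM^{-11}$.
\end{lemma}

\begin{proof}
Fix $l\ne i$. Stop the transcript just after $l$'s positive flag, or when the board closes if that is earlier. Let $\nu,\rho,g,v_a$ be the quantities of player $l$ at that time.

\emph{Step 1 (Total information).} We have
\[
\E_0D_{KL}(\nu\|\rho)=\E_0\log\frac{g(X_l)}{\E_\rho g}.
\]
By \eqref{eq:product}, $\E_\rho g$ is the product of the conditional probabilities of $l$'s posts given the preceding transcript. Replacing these by any other sequential predictor can only increase the expectation, since relative entropy is nonnegative.

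Predict the bits $W$ by fair coins. Predict the flags by placing the first positive one uniformly among its $\lfloor T/n\rfloor+1$ possible positions, one of which is ``never''. The flags contribute at most $\log(T/n+1)\le\log(MK+1)$. Up to the stopping time, $l$ plays $s_l$ at most $2n$ times. Each such round contributes at most $M\cdot4(2M\eps)^2$, and other rounds contribute nothing. Hence
\[
\E_0D_{KL}(\nu\|\rho)\le J:=64M^3+\log(MK+1).
\]

\emph{Step 2 (Splitting over actions).} Let $\nu^a,\rho^a$ be the marginals on the rounds of $I_a$ played so far. These sets of rounds are disjoint and are determined by $\pi$. Since $\rho$ is a product law, $\sum_aD_{KL}(\nu^a\|\rho^a)\le D_{KL}(\nu\|\rho)$. Cauchy--Schwarz and the bound $\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2\le D_{KL}(p\|q)$ give
\[
|v_a-1|^2\le D_{KL}(\nu^a\|\rho^a)\,\big(2\E_\nu Z_{l,a}^2+2\E_\rho Z_{l,a}^2\big).
\]
The last factor has $\Prb_0$-expectation at most $4e^{12}$. A second use of Cauchy--Schwarz gives $\frac1K\sum_a\E_0|v_a-1|\le C\sqrt{J/K}$.

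By Doob's inequality, $v_{l,a}$ exceeds $1+1/M$ by the stopping time with probability at most $M\,\E_0|v_a-1|$. Summing over $l$ gives the bound $CM^2\sqrt{J/K}\le CM^{-11}$.
\end{proof}

The exposed players are selected by the data, so we control all small sets of players at once. Put $\Gamma=M^3$. For $S\subseteq[M]$ let $U^S_a(t)=\prod_{l\in S}Z_{l,a}(t)$. Let $\bar U^S_a(t)$ be this process stopped when it first reaches or exceeds $\Gamma$. Define
\begin{gather*}
\chi_a(t)=\min\{1,N_{i,a}(t)/n\},\quad \phi=\E_0\frac1K\sum_a\chi_a(T)^2,\\
Q=\max_{|S|\le k}\frac1K\sum_a\big(\bar U_a^S(T)-1\big)^4.
\end{gather*}
The average of $\phi$ over $\bm s_{-i}$ is $\phi_{i,k}$.

\begin{lemma}[Evidence held by any $k$ players]\label{lem:fourth}
$\E_0Q\le C(\phi+M^{-3/2})$.
\end{lemma}

\begin{proof}
Fix $S$ with $|S|\le k$ and an action $a$. Write $U=\bar U^S_a$ and $Y=U-1$. In a round of $I_a$, conditionally on the past, the increment $\xi$ of $Y$ has mean zero and satisfies
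\[
|\xi|\le8M\eps U\le8U/M,\qquad \E\xi^2\le12k\eps^2U^2\le24U^2/n.
\]
Using $4|Y\xi^3|\le2Y^2\xi^2+2\xi^4$, we find an absolute constant $A$ such that
\begin{align*}
\E(Y+\xi)^4-Y^4&\le8Y^2\E\xi^2+3\E\xi^4\\
&\le\frac An\big(Y^4+Y^2+M^{-2}\big).
\end{align*}
In the same round $\chi_a$ increases by $1/n$, and $\E(Y+\xi)^2\ge Y^2$. Therefore
\[
F_a=e^{-A\chi_a}Y^4-A\chi_aY^2-A\chi_aM^{-2}
\]
is a supermartingale started at zero. By the AM--GM inequality,
\begin{equation}\label{eq:F}
Y^4\le2e^AF_a+C(\chi_a^2+M^{-2}).
\end{equation}

The sum $\sum_aF_a$ changes in at most $Kn\le2K/\eps^2$ rounds, each known one step ahead. In such a round one term changes, by at most $C\Gamma^4M\eps$. Hoeffding's lemma gives
\[
\E_0\exp\Big(\lambda\sum_aF_a(T)\Big)\le\exp(C\lambda^2\Gamma^8M^2K),\quad\lambda\ge0.
\]
There are at most $2^M$ sets $S$, so
\[
\E_0\max_{|S|\le k}\frac1K\sum_aF_a(T)\le\frac{C\Gamma^4M^{3/2}}{\sqrt K}\le CM^{-3/2}.
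\]
Combining this with \eqref{eq:F} proves the lemma.
\end{proof}

We return to the original game, with $\bm s$ uniform. Let $\tau_j$ be the first round in which $N_{j,s_j}=n_k$, with $\tau_j=\infty$ if there is none.

\begin{lemma}[Being among the first $k$]\label{lem:first}
Let $E_i$ be the event that $\tau_i\le T$ and fewer than $k$ players have $\tau_j<\tau_i$. Then $\Prb(E_i)\le C(\phi_{i,k}+M^{-3/2})$.
\end{lemma}

\begin{proof}
Fix $\bm s_{-i}$ again. Let $B_a$ be the event that $i$ posts action $a$ for the $n$th time before the board closes. A positive flag before round $\tau_i$ comes from a player with $\tau_j<\tau_i$. So the conditional probability of $E_i$ is at most $\frac1K\sum_a\Prb_a(B_a)$.

Let $\sigma_a$ be the first post after which either some unexposed $l$ has $v_{l,a}>1+1/M$, or the product of $v_{l,a}$ over the exposed players exceeds $2\Gamma$. Put $\sigma_a=\infty$ if there is no such post.

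\emph{Step 1 (Stopping is rare under $\Prb_0$).} Suppose the product over the exposed set $S$ exceeds $2\Gamma$ during round $t$. That product is at most $(1+4\eps)^MU_a^S(t-1)\le2U_a^S(t-1)$. Hence $\bar U_a^S(T)\ge\Gamma$. A run has at most $M$ different exposed sets, so the fraction of actions $a$ for which this happens is at most $MQ/(\Gamma-1)^4$. Since $\phi\le1$, Lemmas~\ref{lem:quiet} and~\ref{lem:fourth} give
\[
\frac1K\sum_a\Prb_0(\sigma_a<\infty)\le CM^{-11}.
\]

\emph{Step 2 (Stopping is rare under $\Prb_a$).} Let $v_a^*\ge1$ be the largest value ever taken by any $v_{l,a}$. Doob's $L^2$ inequality gives $\E_0(v_a^*)^2\le4e^{12}M$.

Just before $\sigma_a$, each unexposed factor is at most $1+1/M$, and the exposed factors have product at most $2\Gamma$. The next post changes only one factor. If its author was already exposed, that factor at most doubles. Otherwise it becomes at most $v_a^*$. So the ratio \eqref{eq:lr} at $\sigma_a$ is at most $4e\Gamma v^*_a$. By Cauchy--Schwarz and Step~1,
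\[
\frac1K\sum_a\Prb_a(\sigma_a<\infty)\le C\Gamma\sqrt M\,M^{-11/2}=CM^{-2}.
\]

\emph{Step 3 (No stopping).} Let $S$ be the final exposed set, which does not depend on $a$. On $B_a\cap\{\sigma_a=\infty\}$ we have $\chi_a(T)=1$, and the final ratio \eqref{eq:lr} is at most
\begin{align*}
e\min\{U_a^S(T),2\Gamma\}&\le2e\,\bar U_a^S(T)\\
&\le2e\big(2\chi_a(T)^2+(\bar U_a^S(T)-1)^4\big).
\end{align*}
Hence $\frac1K\sum_a\Prb_a(B_a,\sigma_a=\infty)\le C(\phi+\E_0Q)$. Add Step~2, apply Lemma~\ref{lem:fourth}, and average over $\bm s_{-i}$.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:lower}:}
\emph{Step 1 (A neglected scale).} For $z>0$, splitting the sum at $k=1/z$ gives
\[
\sum_{k=1,2,4,\dots}\frac{\min\{1,kz\}^2}k\le4z.
\]
Apply this in \eqref{eq:phi} with $z=\eps^2N_{i,a}(T)$. Since $\E^{-i}$ does not depend on $k$,
\[
\sum_k\frac1k\sum_i\phi_{i,k}\le\frac{4M\eps^2T}K=4c_0\log_2M.
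\]
There are at least $\frac12\log_2M$ scales. One of them therefore satisfies $\sum_i\phi_{i,k}\le8c_0k$, and we fix it.

\emph{Step 2 (The team stalls there).} If at least $k$ players have $\tau_j\le T$, then at least $k$ of the events $E_i$ occur. By Lemma~\ref{lem:first}, this has probability at most $8Cc_0+CM^{-1/2}$. The constant $C$ does not depend on $c_0$, so the bound is at most $1/2$ for small $c_0$ and large $M$. Otherwise at least $M/2$ players use their good actions fewer than $n_k\le T/2$ times. The average regret is thus at least $M\eps T/8=\frac18\sqrt{uMKT}$.\hfill$\square$\medskip

\begin{remark}
The square in \eqref{eq:phi} is what produces the logarithm. It lets the plays of one action be charged, in effect, to a single scale. A second-moment version of Lemma~\ref{lem:fourth} would replace $\chi_a^2$ by $\chi_a$, and the same plays could then be charged to every scale.
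\end{remark}

\section{Problem C: A Matching Algorithm}

In \texttt{mRecruit}, players who have found their good actions vote on the candidates of the others. The algorithm knows neither $b$ nor the gaps.

\textbf{Pairs of rounds.} Rounds are grouped in pairs. In each pair, a player chooses an ordered pair of actions, and it \emph{idles} if the two are equal. The \emph{contrast} $x$ is the first mean reward minus the second. Idle players contribute nothing to it. Each player records a sign: the difference of its two rewards if this is nonzero, and a fair random sign otherwise. Given the actions, these signs are independent with mean $x$.

For odd $n$, let $\psi_n(x)$ be the mean of the majority of $n$ such signs. It is odd, and
\[
\psi_n'(x)=n\binom{n-1}{(n-1)/2}\Big(\frac{1-x^2}4\Big)^{(n-1)/2}.
\]
This derivative is nonnegative, and at least $c_1\sqrt n$ on $[0,n^{-1/2}]$ for an absolute $c_1>0$. Hence $\psi_n(x)\ge c_1\min\{1,\sqrt n\,x\}$ for $x\ge0$.

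\textbf{A pooled test.} Fix a scale $\delta\le1$ and a large constant $k_0$. Suppose everyone knows a set of $k$ \emph{voters}, each of whom knows its good action and has gap in $[\delta/2,6\delta]$. A test repeats a \emph{probe}, which is a pair of joint actions in which the voters idle.

If $k<k_0$, the probe is repeated $n$ times, where $n$ is the least odd integer with $n\ge k_0/\delta^2$. Each player outputs the majority of its signs.

If $k\ge k_0$, the probe is repeated $n$ times, where $n$ is the least odd integer with $n\ge k_0/(k\delta^2)$. Then come $n$ voting pairs. Voter $l$ plays $(s_l,\text{another action})$ if its majority in the probe was $+1$, and the reverse order otherwise. The other players idle. Each player outputs the majority of its signs in the voting pairs.

\begin{lemma}[Pooled test]\label{lem:test}
The test uses $O(1/((k+1)\delta^2))$ pairs. If the probe has contrast $0$, each output is a fair sign. If it has contrast at least $\delta$, each output is $+1$ with probability at least $0.9$.
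\end{lemma}

\begin{proof}
The gaps sum to at most one, so $k\delta^2\le2$ and rounding $n$ costs a constant factor. The claim for contrast $0$ follows by symmetry. For $k<k_0$, the last claim is Hoeffding's inequality.

For $k\ge k_0$, the votes are independent signs with mean at least $c_1\sqrt{k_0/k}$. The contrast $x'$ of the voting pairs has mean at least $c_1\delta\sqrt{k_0k}/2$ and variance at most $36k\delta^2$. So $x'\ge c_1\delta\sqrt{k_0k}/4$, except with probability at most $576/(c_1^2k_0)$. In that case $n(x')^2\ge c_1^2k_0^2/16$, and Hoeffding's inequality finishes the proof for large $k_0$.
\end{proof}

\textbf{The schedule.} Put
\[
V=K\log M+M^3\log(MT),\quad\delta_0=\sqrt{V/(MT)},
\]
and $L=\lfloor K/(6M)\rfloor$. For each $j\ge0$ with $\delta_j=4^j\delta_0\le1$, the team runs Algorithm~\ref{alg} as process $j$. The $p$th pair of rounds belongs to process $j$ if $2^j$ is the largest power of two dividing $p$. Everyone idles in unused pairs.

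A player \emph{settles} at most once, and then stores an action and an estimate of its gap. From that moment it stops probing and measuring in every process, and it idles at the stored action unless it is voting or announcing. The score rule in line~5 is a random-walk search for a biased coin, as in \cite{karp}.

\begin{algorithm}[t]
\caption{\texttt{mRecruit} for Problem C: process $j$}\label{alg}
\small
\begin{algorithmic}[1]
\REQUIRE $\delta=\delta_j$, $N=\lceil C\log(MT)/\delta^2\rceil$, no voters initially
\FOR{$1536M(j+1)$ epochs}
\STATE Each player draws a reference action and $L+1$ candidates, independently and uniformly from $[K]$. It starts at its first candidate with score $0$.
\FOR{$L$ pooled tests}
\STATE In the probe, unsettled players play (current candidate, reference). Settled players idle.
\STATE Each unsettled player adds $1$ to its score on output $+1$, and subtracts $2$ otherwise. If the score is negative, it moves to its next candidate with score $0$.
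\ENDFOR
\STATE \textbf{Measure:} Each player in turn has $N$ pairs while the others idle. If unsettled, it plays (current candidate, another action). If its average sign $\hat\eps_i$ is at least $3\delta/4$, it settles on the candidate and stores $\hat\eps_i$.
\STATE \textbf{Announce:} Each player in turn has $N$ pairs while the others idle. If it starts its turn settled with $\hat\eps_i\in[3\delta/4,5\delta]$, it plays (stored action, another action). Otherwise it idles. Each player counts it as a voter if that player's own average sign is at least $\delta/4$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $K\ge6M$. On every instance of $\cG$, \texttt{mRecruit} satisfies
\[
R_T\le C\sqrt{MT\big(K\log M+M^3\log(MT)\big)}.
\]
Hence the minimax regret of Problem C on $\cG$ is $\Theta(\sqrt{MKT\log M})$ when $K\ge M^{30}$ and $M^4K\le T\le e^{\sqrt K}$.
\end{theorem}

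\begin{proof}
\emph{Step 1 (Agreement).} Consider an ideal run, continued past the horizon, in which each completed average in lines~7--8 is clipped to within $\delta/8$ of its true contrast. By Hoeffding's inequality and a union bound, it agrees with the real run up to round $T$ with probability at least $1-1/T$. We analyze the ideal run, at an additive cost of at most $1$.

A measurement has positive contrast only if the candidate is $s_i$. So a player settles only on $s_i$, and then $|\hat\eps_i-\eps_i|\le\hat\eps_i/6$. A player who announces in process $j$ therefore has gap in $[\delta_j/2,6\delta_j]$. Every announcement is decoded correctly. All players thus agree on the voters and on the schedule, and the set of voters only grows.

Call $i$ a \emph{target} of process $j$ if $\delta_j\le\eps_i<4\delta_j$. A target that measures $s_i$ in that process settles. A settled target has $\hat\eps_i\in[3\delta_j/4,5\delta_j]$, so it becomes a voter at its next announcement there.

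\emph{Step 2 (One epoch).} Condition on the history at the start of an epoch. Let $i$ be a target that is not yet a voter, and let $\ell\le\lceil L/8\rceil$. Consider the event that $i$'s $\ell$th candidate is $s_i$ and that no other draw in line~2 is its owner's good action. Its probability is at least $\frac1K(1-M(L+2)/K)\ge1/(2K)$. These events are disjoint for different $(i,\ell)$.

On this event, the other players contribute zero to every probe, whether or not they settle elsewhere. If $i$ settles elsewhere before its announcement, it becomes a voter anyway. We may therefore compute as though it keeps searching.

Before candidate $\ell$, the outputs of $i$ are fair. The score then has drift $-1/2$ and stops at a value of at least $-2$, so each candidate uses at most $4$ tests on average. By Markov's inequality, $i$ reaches candidate $\ell$ with probability at least $1/2$. From then on $2^{-\text{score}}$ is a supermartingale, because $0.9/2+0.1\cdot4<1$. The candidate is therefore kept with probability at least $1/2$.

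So $i$ becomes a voter with probability at least $L/(64K)\ge1/(768M)$. By disjointness, if $r$ targets are not yet voters, at least one joins with probability at least $r/(768M)$.

\emph{Step 3 (Waiting targets).} Let process $j$ have $m$ targets. An epoch that starts with $r$ of them not yet voters has at least $m-r$ voters. By Lemma~\ref{lem:test} and the schedule, it spans
\[
O\Big(\frac{2^j}{\delta_j^2}\Big(\frac L{m-r+1}+M\log(MT)\Big)\Big)
\]
rounds. The unsettled targets lose at most $4r\delta_j$ in each round. By Step~2, the expected number of such epochs is at most $768M/r$. Summing over $r=1,\dots,m$ gives $O(2^jV/\delta_j)$. Summing over $j$ gives $O(V/\delta_0)$.

\emph{Step 4 (Remaining costs).} A target is still unsettled when process $j$ ends with probability at most $e^{-2(j+1)}\le4^{-j}$. This costs at most $4\delta_0T$ per target in expectation. An unsettled player with $\eps_i<\delta_0$ costs at most $\delta_0T$.

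Settled players lose only while voting or announcing. In process $j$ this costs $O((L+M\log(MT))/\delta_j)$ per epoch, and hence $O((j+1)V/\delta_j)$ in all. These terms also sum to $O(V/\delta_0)$.

Altogether $R_T=O(M\delta_0T+V/\delta_0)=O(\sqrt{MTV})$. In the stated range $M^3\log(MT)=O(K)$, and Theorem~\ref{thm:lower} supplies the matching lower bound.
\end{proof}

\section{Discussion and Conclusion}

In the range of Table~\ref{tab}, all three minimax rates on $\cG$ have the form $M\sqrt{KT/h}$. The effective number of samples per round is $h=1$ in Problem A, $h=M$ in Problem B, and $h=M/\log M$ in Problem C. For these instances, the aggregation asked about in \cite{source} can be carried out in full when actions are visible. When they are hidden, it falls short by a factor of order $\log M$ in samples, whatever the strategy.

\textbf{Why $\log M$.} With a common gap $\eps$ and $k\le M/4$ voters, a test takes about $1/(k\eps^2)$ rounds and screens about $M$ actions. Doubling the number of voters then takes about $K/(M\eps^2)$ rounds, independently of $k$, and about $\log_2M$ doublings are needed. Theorem~\ref{thm:lower} shows that this sequence has no shortcut, even though each new voter may bring all of its past observations.

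\textbf{What remains open.} Our upper bound for Problem C is proved only on $\cG$. We do not know whether $\sqrt{MKT\log M}$ is also the exact order on $\cA$, where the probes of different players interfere. The exponent $30$ is not optimized, but the lower bound does need $K$ to be polynomially large in $M$. We leave open whether hidden actions cost an unbounded factor on $\cA$ when $K=2$.

\end{document}
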